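# A short proof of Lezaud's Chernoff inequality for Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Lezaud's bound for the empirical mean of a bounded function of a Markov process. The symmetrized generator is assumed to have a spectral gap, and the initial law to have a square-integrable density. No perturbation theory is used. The proof gives the original constants and the true asymptotic variance without reversibility, whereas the earlier proofs known to us give that variance only for reversible processes.

**Mathematics Subject Classification.** 60F10, 60J25.

## 1. Introduction

Let $(X_t)$ be a measurable Markov process with invariant probability $\pi$, whose semigroup $P_t$ is strongly continuous on $L^2(\pi)$ with generator $L$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. For a bounded function $f$, put $S_t=\int_0^t f(X_s)\,ds$. When $\pi(f)$ is estimated by $t^{-1}S_t$, the error for large $t$ is governed by the asymptotic variance
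$$\sigma_f^2=\lim_{t\to\infty}t^{-1}\operatorname{Var}_\pi(S_t).$$
A confidence interval for a simulation of given length requires a bound valid at each fixed time.

Lezaud [8] obtained such a bound when $(L+L^*)/2$ has a spectral gap $\lambda_1>0$. As in [8, Sect. 4], this means that
$$\|P_th\|\le e^{-\lambda_1t}\|h\|\qquad\text{whenever }\pi(h)=0,\tag{1.1}$$
or equivalently that $\langle -Lh,h\rangle\ge\lambda_1\operatorname{Var}_\pi(h)$ on the domain $D(L)$. His proof expands a perturbed eigenvalue by Kato's theory and counts the terms of every order with Motzkin numbers.

Wu's estimate of the Feynman–Kac semigroup [9] led to shorter arguments [2, 4]. The shortest is that of Gao, Guillin and Wu [3] for reversible processes. Like the proof in [8], these arguments see only the symmetric part of $L$. The results of [1, 5, 10] take the antisymmetric part into account under weaker hypotheses than (1.1), but have other quantities in place of $\sigma_f^2$.

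We prove the main theorem of [8] with $\sigma_f^2$ as defined above and in the introduction of that paper. The assumption $f\in D(L)$ made there is not needed.

**Theorem 1.1.** *Assume (1.1). Let the initial law $q$ have a density with $N_q=\|dq/d\pi\|<\infty$. Let $f$ be a nonzero element of $L^\infty(\pi)$ with $\pi(f)=0$ and $\|f\|_\infty\le a$. Then $\sigma_f^2>0$ and, for all $t>0$ and $\gamma>0$,*
$$P_q\{t^{-1}S_t\ge\gamma\}\le N_q\exp\left\{-\frac{2t\gamma^2}{\sigma_f^2\Big(1+\sqrt{1+4a\gamma/(\lambda_1\sigma_f^2)}\Big)^2}\right\}.\tag{1.2}$$

The idea is to divide $E_x e^{rS_t}$ by its mean under $\pi$. The quotient never leaves a small ball around the constant $1$, and one scalar product then gives the growth of the mean. This replaces the whole eigenvalue expansion. What remains is a two-line Hoeffding bound and the inequalities of Markov and Cantelli.

**Remark 1.2.** In [8, Lemma 2.3], the symbol $\sigma_f^2$ is redefined as the asymptotic variance of the symmetrized process. Call this quantity $\tilde\sigma_f^2$. It satisfies
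$$\langle f,h\rangle^2\le\tfrac12\tilde\sigma_f^2\langle-Lh,h\rangle,\qquad h\in D(L).$$
Taking $h=(-L)^{-1}f$ gives the known inequality $\sigma_f^2\le\tilde\sigma_f^2$ (see [6] for diffusions). The right side of (1.2) increases with $\sigma_f^2$, so Theorem 1.1 covers both readings.

For the weaker statement with $\tilde\sigma_f^2$, and hence for reversible processes, the argument of [3] remains shorter than ours and gives a better constant in front of $a$. We claim no simplification of that special case. For the full statement we know of no earlier proof, and the following example shows why the method of [3, 8] does not give one.

**Example 1.3** (Brownian motion with drift on the circle). Let $Lh=h''+ch'$ and $f=\cos$. Then $\lambda_1=1$ and $\langle f,P_sf\rangle=\frac12e^{-s}\cos cs$. Thus $\tilde\sigma_f^2=1$, while $\sigma_f^2=1/(1+c^2)$ can be arbitrarily small. Moreover,
$$\lim_{t\to\infty}\big(\operatorname{Var}_\pi(S_t)-t\sigma_f^2\big)=\frac{c^2-1}{(1+c^2)^2}.$$
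For $c>1$ this limit is positive. So no estimate $\log E_\pi e^{rS_t}\le tr^2\sigma_f^2/(2(1-Cr))$ can hold for all $t$ and all small $r>0$. This is the type of estimate on which [3, 8] rest, and its failure is the reason for treating short times separately below.

Section 2 bounds the Laplace transform of $S_t$, and Section 3 deduces Theorem 1.1. Appendix A proves the two standard facts used in Section 2.

## 2. Bounds on the Laplace transform

Replacing $f$ by $f/a$ and $X_s$ by $X_{s/\lambda_1}$ changes $(t,\gamma,\sigma_f^2)$ into $(\lambda_1t,\gamma/a,\lambda_1\sigma_f^2/a^2)$ and leaves (1.2) unchanged. We therefore assume from now on that $a=\lambda_1=1$, and set $b=\sigma_f/\sqrt2$.

The Poisson equations for $L$ and $L^*$ have centered solutions $g$ and $g^*$ such that (see A.1)
$$Lg=L^*g^*=-f,\qquad \langle f,g\rangle=\langle f,g^*\rangle=b^2,\qquad \|g\|\le b,\quad\|g^*\|\le b.\tag{2.1}$$
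In particular $b>0$, since $f\neq0$.

Fix $r>0$, and put $u_t(x)=E_xe^{rS_t}$ and $m_t=\pi(u_t)>0$. The map $t\mapsto u_t$ is $C^1$ in $L^2(\pi)$, takes its values in $D(L)$, and satisfies (see A.2)
$$u'=Lu+rfu,\qquad u_0=1.\tag{2.2}$$

The first lemma is the known Hoeffding-type estimate (cf. [4, Sect. 3]), proved by the energy method of [8, 9].

**Lemma 2.1.** *For all $r>0$ and $t\ge0$, we have $\log\|u_t\|\le r^2t$.*

*Proof.* Since $\pi(f)=0$ and $\|u+m\|\le2\|u\|$,
$$\tfrac12(\|u\|^2)'=\langle Lu,u\rangle+r\langle f,u^2-m^2\rangle\le-\|u-m\|^2+2r\|u-m\|\,\|u\|\le r^2\|u\|^2.\qquad\square$$

The second lemma is the main step.

**Lemma 2.2.** *Let $\varepsilon=rb$ and $\rho=r\sqrt{1+4\varepsilon^2}$. If $\rho<1/2$, then for all $t\ge0$,*
$$\log\|u_t\|\le\varepsilon^2\,\frac{t+4-3\rho}{1-\rho}.$$

*Proof.* Write $u=m(1+\eta)$, so that $\pi(\eta)=0$ and $\eta_0=0$. By (2.2), the function $k=(\log m)'$ equals $r\langle f,\eta\rangle$, and
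$$\eta'=L\eta+rf+\zeta,\qquad\text{where }\zeta=(rf\eta-k)-k\eta.\tag{2.3}$$
The function $\zeta$ is centered, and $\|rf\eta-k\|^2+k^2=\|rf\eta\|^2$. Hence, by the Cauchy–Schwarz inequality,
$$\|\zeta\|\le\|rf\eta-k\|+|k|\,\|\eta\|\le r\|\eta\|\sqrt{1+\|\eta\|^2}.$$
In particular $\|\zeta\|\le\rho\|\eta\|$ whenever $\|\eta\|\le2\varepsilon$.

Variation of constants in (2.3) gives $\eta_t=r(g-P_tg)+\int_0^tP_{t-s}\zeta_s\,ds$. Therefore, as long as $\|\eta\|\le2\varepsilon$ on $[0,t]$,
$$\|\eta_t\|\le\varepsilon(1+e^{-t})+\rho\int_0^te^{-(t-s)}\|\eta_s\|\,ds.\tag{2.4}$$
For $t>0$, the right side is at most $\varepsilon(1+e^{-t})+2\rho\varepsilon(1-e^{-t})<2\varepsilon$. The continuous function $\|\eta_t\|$ thus never reaches $2\varepsilon$, and (2.4) holds for all $t$. Integrating (2.4) shows that $I=\int_0^t\|\eta_s\|\,ds$ satisfies $I\le\varepsilon(t+1)+\rho I$, that is,
$$I\le\frac{\varepsilon(t+1)}{1-\rho}.$$

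Now take the scalar product of (2.3) with $rg^*$. By (2.1),
$$k=\varepsilon^2+\langle rg^*,\zeta\rangle-\langle rg^*,\eta\rangle'.$$
Since $\|rg^*\|\le\varepsilon$, integration gives $\log m_t\le\varepsilon^2t+\varepsilon\rho I+2\varepsilon^2$. Finally,
$$\log\|u_t\|=\log m_t+\tfrac12\log(1+\|\eta_t\|^2)\le\varepsilon^2\Big(t+\frac{\rho(t+1)}{1-\rho}+4\Big),$$
which is the stated bound. $\square$

## 3. Chernoff bound for Markov processes with spectral gap

*Proof of Theorem 1.1.* Define $z>0$ by
$$\gamma=2z(z+b),\qquad\text{that is,}\qquad z=\frac{\gamma}{b+\sqrt{b^2+2\gamma}}.$$
The right side of (1.2) is then $N_qe^{-tz^2}$.

Draw a starting point from $\pi$, and run two conditionally independent copies of the process from it. Let $Y$ be the average of the two values of $S_t$, and let $p=P\{Y\ge t\gamma\}$. Then
$$EY=0,\qquad |Y|\le t,\qquad Ee^{2rY}=\|u_t\|^2.$$
By the Cauchy–Schwarz inequality,
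$$P_q\{S_t\ge t\gamma\}\le N_q\Big(\int P_x\{S_t\ge t\gamma\}^2\,\pi(dx)\Big)^{1/2}\le N_q\sqrt p.$$
It therefore suffices to prove
$$p\le e^{-2tz^2}.\tag{3.1}$$
For every $r>0$, Markov's inequality gives
$$p\le e^{-2rt\gamma}\|u_t\|^2.\tag{3.2}$$
If $z+b\ge1$, then $\gamma\ge2z$, and Lemma 2.1 with $r=\gamma/2$ yields $p\le e^{-t\gamma^2/2}\le e^{-2tz^2}$. So assume $z+b\le1$, and set
$$t_1=\frac{\log(1+\gamma)}{2z^2},\qquad t_2=\frac{4b}{z}.$$

*Long times: $t\ge t_2$.* Take $r=z/(b+2z)<1/2$. Then $t_2=4(1-2r)/r$ and
$$\varepsilon=rb=z(1-2r)=\frac{bz}{b+2z}\le\min\{r,\ 1-2r,\ 1/4\}.$$
Hence $r\le\rho\le r(1+2\varepsilon^2)\le r(1+\varepsilon/2)$. This gives $\rho<r+\varepsilon/2\le1/2$, and also
$$t(2r-\rho)\ge t_2\,r(1-r/2)=(1-2r)(4-2r)\ge(1-2r)(4-3\rho).$$
The resulting inequality rearranges to $(t+4-3\rho)/(1-\rho)\le t/(1-2r)$. By Lemma 2.2,
$$\log\|u_t\|\le\frac{t\varepsilon^2}{1-2r}=\frac{tz^2b}{b+2z}=t(r\gamma-z^2),$$
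and (3.1) follows from (3.2).

*Short times: $t\le t_1$.* Markov's inequality for $Y+t\ge0$ gives $p\le1/(1+\gamma)\le e^{-2tz^2}$.

*Intermediate times: $t_1<t<t_2$.* Comparing the terms in $r^2$ as $r\to0$ in Lemma 2.2 gives $EY^2\le b^2(t+4)$. Cantelli's inequality states that $P\{Y\ge y\}\le v/(v+y^2)$ when $EY=0$, $EY^2\le v$ and $y>0$. It reduces (3.1) to
$$\Phi(t):=\big(e^{2tz^2}-1\big)\frac{t+4}{t^2}\le\frac{\gamma^2}{b^2}.$$
The function $\Phi$ is a series in $t^{-1},1,t,t^2,\dots$ with nonnegative coefficients. It is therefore convex, and only the endpoints need to be checked. Put $\theta=z/(z+b)\in(0,1)$, so that
$$2z^2=\theta\gamma,\qquad \gamma\le2\theta,\qquad \frac{\gamma}{b^2}=\frac{2\theta}{(1-\theta)^2}.$$

At $t_1$, the inequality $\log(1+\gamma)\ge\gamma/(1+\gamma/2)$ gives $1/t_1\le\theta(1+\theta)$. Hence
$$\Phi(t_1)\le\gamma\theta(1+\theta)(1+2\theta)^2\le\frac{2\gamma\theta}{(1-\theta)^2}=\frac{\gamma^2}{b^2},$$
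because $1-\theta^2\le1$ and $(1-\theta)(1+2\theta)^2=2-(1+\theta)(1-2\theta)^2\le2$.

At $t_2$, we have $(t_2+4)/t_2^2=\gamma/(8b^2)$ and $2t_2z^2=4\gamma(1-\theta)\le4\gamma-2\gamma^2$. So it is enough to show that
$$\Delta(\gamma):=\log(1+8\gamma)-4\gamma+2\gamma^2\ge0\qquad\text{for }\gamma\ge0.$$
Here $\Delta(0)=0$, and $\Delta'$ has the sign of $8\gamma^2-7\gamma+1$. The only local minimum of $\Delta$ on $(0,\infty)$ is thus at the larger root of this polynomial, which lies in $(0.69,\,0.7)$. There $\Delta>\log6.5-1.82>0$. This completes the proof of (3.1). $\square$

## Appendix A. The Poisson and Feynman–Kac equations

We keep the normalization $a=\lambda_1=1$.

### A.1. Proof of (2.1)

Expressing the asymptotic variance through the Poisson equation is classical; see for instance [7]. The adjoint semigroup $P_t^*$ is strongly continuous with generator $L^*$. Both semigroups preserve the centered functions, so $P_t^*$ also satisfies (1.1). The integrals
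$$g=\int_0^\infty P_sf\,ds,\qquad g^*=\int_0^\infty P_s^*f\,ds$$
therefore converge in $L^2(\pi)$ and are centered.

Differentiating $g-P_tg=\int_0^tP_sf\,ds$ at $t=0$ gives $g\in D(L)$ and $Lg=-f$. In the same way, $L^*g^*=-f$. By stationarity and dominated convergence,
$$t^{-1}\operatorname{Var}_\pi(S_t)=2\int_0^t(1-s/t)\langle f,P_sf\rangle\,ds\ \longrightarrow\ 2\langle f,g\rangle=2\langle f,g^*\rangle.$$
Thus $b^2=\langle-Lg,g\rangle\ge\|g\|^2$ and $b^2=\langle-L^*g^*,g^*\rangle\ge\|g^*\|^2$.

### A.2. Proof of (2.2)

We follow Huang and Li [5, Lemma 3.1]. The map $t\mapsto f(X_t)$ is continuous in $L^2(P_\pi)$, since
$$E_\pi\big(f(X_{t+\tau})-f(X_t)\big)^2=2\langle f,f-P_\tau f\rangle.$$
As $f$ is bounded, $e^{rS_t}=1+r\int_0^tf(X_s)e^{rS_s}ds$ is $C^1$ in $L^2(P_\pi)$. Conditioning on $X_0$ shows that $u$ is $C^1$ in $L^2(\pi)$, with $u_t'(x)=rE_x[f(X_t)e^{rS_t}]$.

By the Markov property,
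$$P_\tau u_t(x)=E_xe^{r(S_{t+\tau}-S_\tau)}.$$
For the same reason as above, the right side is differentiable in $L^2(\pi)$ at $\tau=0$, with derivative $u_t'-rfu_t$. Hence $u_t\in D(L)$ and $Lu_t=u_t'-rfu_t$.

## References

[1] J. Birrell and L. Rey-Bellet, Concentration inequalities and performance guarantees for hypocoercive MCMC samplers. arXiv:1907.11973.

[2] P. Cattiaux and A. Guillin, Deviation bounds for additive functionals of Markov processes. *ESAIM: Probab. Statist.* **12** (2008) 12–29.

[3] F. Gao, A. Guillin and L. Wu, Bernstein type's concentration inequalities for symmetric Markov processes. arXiv:1002.2163.

[4] A. Guillin, C. Léonard, L. Wu and N. Yao, Transportation-information inequalities for Markov processes. *Probab. Theory Related Fields* **144** (2009) 669–695.

[5] D. Huang and X. Li, Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.

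[6] C.-R. Hwang, R. Normand and S.-J. Wu, Variance reduction for diffusions. arXiv:1406.4657.

[7] C. Kipnis and S.R.S. Varadhan, Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** (1986) 1–19.

[8] P. Lezaud, Chernoff and Berry–Esséen inequalities for Markov processes. *ESAIM: Probab. Statist.* **5** (2001) 183–201.

[9] L. Wu, A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* **36** (2000) 435–445.

[10] J.-X. Zhu, Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
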